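\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\arabic*), itemsep=0ex, topsep=.5ex}

\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\mean{\operatorname{E}}
\def\ip#1#2{\langle #1,#2\rangle}
\def\dd{\mathrm{d}}
\def\iu{\mathrm{i}}
\def\Reals{\mathbb{R}}
\def\Ints{\mathbb{Z}}
\def\sph#1{\mathbb{S}^{#1}}
\def\trho{\tilde\rho}

\begin{document}
\begin{center}
\large\textbf{Identification of multivariate stable processes from their norms}\\[1ex]
\normalsize Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $X$ be a strictly $\alpha$-stable L\'evy process in $\Reals^d$, $0<\alpha<2$, started at the origin. The paper asks whether the law of the real-valued process $|X|$ determines $X$, among such processes, up to an orthogonal transformation. For $d=2$ and $3$ it does, whatever the spectral measure. For every $d\ge4$ there are counterexamples with polynomial spectral spherical densities of degree four. For $d=4$ all the counterexamples are found: they are symmetric, have an axis of rotational symmetry, and come in pairs that differ by the sign of a Chebyshev polynomial. In every dimension $d\ge2$, nondegenerate processes with finitely supported spectral measures are determined. The proofs rest on a complete set of invariants for the law of $|X|$, built from spherical harmonic projections.
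\end{abstract}

\section{Introduction}\label{s:intro}
The norm of a multivariate stable random vector is much more tractable than the vector itself. Expansions of its density go back to Fristedt \cite{fristedt}, and its moments are expressed in terms of star-shaped sets in \cite{molchanov}. Chi \cite{chi} uses spherical harmonics to get convergent series for that density, with no regularity imposed on the spectral measure, and applies them to sampling. For isotropic stable processes the whole process of norms is well understood; see \cite{kyprianou} for a review. These works go from the stable law to the norm. The aim of this paper is to go the other way. How much of a stable process is known to an observer who sees only its distance from the starting point? Other partial observations of random walks have been studied in this spirit \cite{kwasnicki}, but the question for the norm does not seem to have been raised.

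Fix $d\ge2$ and $\alpha\in(0,2)$, and put $S=\sph{d-1}$. Let $X$ be a strictly $\alpha$-stable L\'evy process in $\Reals^d$ with $X_0=0$. Then (\cite{sato}, section 14)
\begin{equation}\label{e:exp}
\mean e^{\iu\ip z{X_t}}=e^{-t\Phi_V(z)},\qquad \Phi_V(z)=|z|^\alpha V(z/|z|),
\end{equation}
where $V$ is continuous on $S$ and
\[
V(-u)=\overline{V(u)},\qquad \Re V(u)=\int_S|\ip uv|^\alpha\,\lambda(\dd v).
\]
As in \cite{chi}, $\lambda$ is called the spectral spherical measure, and its density with respect to surface measure, if there is one, the spectral spherical density. The process is nondegenerate if the support of $\lambda$ spans $\Reals^d$. This is not assumed unless stated.

Throughout, $Y$ is a second such process, with the same $d$ and $\alpha$ and with $W$ in place of $V$. Write $|X|\sim|Y|$ if $(|X_t|)_{t\ge0}$ and $(|Y_t|)_{t\ge0}$ have the same law. Call $X$ and $Y$ \emph{congruent} if $W=V\circ O$ for an orthogonal matrix $O$, that is, if $Y$ has the law of $O^{-1}X$. Call $X$ \emph{determined by its norm} if every $Y$ with $|X|\sim|Y|$ is congruent to it.

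Section \ref{s:prelim} lists the facts that are quoted from the literature. Section \ref{s:inv} finds what the law of $|X|$ contains. The series in \cite{chi} for the density of $|X_1|$ involve $V$ only through the integrals of its powers, and these need not even reveal whether $X$ is isotropic. For the whole process, a complete set of invariants is obtained by inserting spherical harmonic projections between the factors of those powers. The section starts from a Fubini identity of the kind studied by Donati-Martin, Song and Yor \cite{dsy}. It turns the question into one about a function observed along a Brownian path. Questions of that type are known as scenery reconstruction; Gross \cite{gross} treats them on flat tori by Fourier analysis.

Section \ref{s:sub} converts equality of the invariants into geometry. It shows that $V$ and $W$ are constant on the members of two partitions of $S$ into equidistant sets, and that the partitions have a common quotient space. The general theory of such partitions is due to Kapovitch and Lytchak \cite{kl}. They can fail to be smooth even on $\sph2$, where they have been classified by Sukhorebska \cite{sukh}. Those that arise here are shown to be compatible with the geodesic flow, which makes them far more rigid.

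Section \ref{s:low} contains the main result. If $d\le3$, every $X$ is determined by its norm. If $d=4$, the same holds apart from one explicit family of pairs. Section \ref{s:finite} shows that in every dimension, a nondegenerate $X$ is determined by its norm if $\lambda$ has finite support. Section \ref{s:example} constructs the exceptional pairs, for all $d\ge4$ and all $\alpha$. The paper does not classify the exceptions for $d\ge5$, and it does not consider statistical estimation.

\section{Preliminaries}\label{s:prelim}
Denote by $\sigma$ the uniform probability measure on $S$, by $\delta$ the geodesic distance, and by $B(x,r)$ an open ball. Geodesics have unit speed. For a bounded function $f$, $M_f$ is multiplication by $f$ on $L^2=L^2(S,\sigma)$. The Chebyshev polynomial $T_k$ is given by $T_k(\cos t)=\cos kt$.

\subsection{Spherical harmonics}
Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$ and $\pi_j$ the projection of $L^2$ onto it. The spherical Laplacian $\Delta$ equals $-j(j+d-2)$ on $\mathcal H_j$. Multiplication by a coordinate maps $\mathcal H_j$ into $\mathcal H_{j-1}\oplus\mathcal H_{j+1}$. An operator $\sum m_j\pi_j$ with bounded $m_j$ is called a multiplier. One example is $R=\sum(-1)^j\pi_j$, for which $Rf(u)=f(-u)$. By the Funk--Hecke formula, another is
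\begin{equation}\label{e:K}
K_\psi f(x)=\int\psi(\ip xy)f(y)\,\sigma(\dd y),\qquad \psi\text{ continuous}.
\end{equation}

By \cite{chi}, Theorem 1, if $X$ is symmetric with spectral spherical density $P\in L^2$, then
\begin{equation}\label{e:w}
V=\sum_{j\text{ even}}w_j\,\pi_jP,\qquad w_0>0,\quad w_{j+2}=\frac{\alpha-j}{\alpha+j+d}\,w_j .
\end{equation}

Let $\mathsf n$ be the standard normal law on $\Reals^d$ and $\Pi_l$ the projection of $L^2(\mathsf n)$ onto the Hermite polynomials of degree $l$. In polar coordinates,
\begin{equation}\label{e:hermite}
\Pi_l=\sum_{0\le j\le l,\ l-j\text{ even}}p_{l,j}\otimes\pi_j,
\end{equation}
where $p_{l,j}$ projects onto a single real radial function $\varphi_{l,j}$ of norm one, and $\varphi_{l,l}(r)$ is a positive multiple of $r^l$. By Mehler's formula, $\sum_lr^l\Pi_l$ is the transition operator between two standard normal vectors with cross-covariance $rI$, $|r|<1$. See \cite{dx} for these facts.

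\subsection{Submetries}
A map $\rho$ from $S$ onto a metric space $(Q,\delta_Q)$ is a \emph{submetry} if
\[
\delta(x,\rho^{-1}(q))=\delta_Q(\rho(x),q),\qquad x\in S,\ q\in Q.
\]
Equivalently, $\rho(B(x,r))=B(\rho(x),r)$ for all $x$ and $r$. The following will be used.
\begin{enumerate}[label=(S\arabic*), leftmargin=6.5ex]
\item Every point close enough to a fiber $L$ has a unique nearest point in $L$ (\cite{kl}, Theorem 1.1). Hence $f=\delta(\cdot,L)$ is $C^1$ on $\{0<f<r\}$ for some $r>0$.
\item The set $Q_0$ of points of $Q$ with Euclidean tangent cone is open, convex and dense. It is a Riemannian manifold with a Lipschitz metric, and $\rho:\rho^{-1}(Q_0)\to Q_0$ is a $C^{1,1}$ Riemannian submersion (\cite{kl}, Theorem 1.2). Thus $\dd\rho$ is an isometry on the \emph{horizontal} vectors, those orthogonal to the fibers. The $C^1$ structure of $Q_0$ depends only on $\delta_Q$ \cite{taylor}. Put $\dim Q=\dim Q_0$.
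\item $Q$ is a compact Alexandrov space (\cite{kl}, Proposition 3.1). It is therefore a point if $\dim Q=0$, and a circle or a segment if $\dim Q=1$ \cite{akp}.
\end{enumerate}

\section{Calculation of invariants}\label{s:inv}
For $m\ge0$ and $j=(j_1,\dots,j_m)\in\Ints_+^m$, put
\[
c_V(j)=\int M_V\pi_{j_1}M_V\cdots\pi_{j_m}M_V1\,\dd\sigma .
\]
\begin{theorem}\label{t:inv}
The following are equivalent.
\begin{enumerate}
\item $|X|\sim|Y|$.
\item $c_V(j)=c_W(j)$ for all $m\ge0$ and $j\in\Ints_+^m$.
\item There is a bounded operator $U$ on $L^2$ that commutes with every $\pi_j$ and satisfies $U1=1$ and $UM_V=M_WU$.
\end{enumerate}
\end{theorem}

\begin{remark}\leavevmode
\begin{enumerate}
\item The invariants with $m=1$ are $c_V(j)=(-1)^j\|\pi_jV\|^2$, and the proof gets them from the laws of the pairs $(|X_s|,|X_t|)$. These laws therefore decide whether $X$ is isotropic.
\item The laws of the individual $|X_t|$ do not, at least for $d\ge3$ and $\alpha\ne1$. Let $f(u)=\chi(u_3^2)(u_1u_3+\iu u_2|u_3|)$ with a real $0\ne\chi\in C_c^\infty(0,1)$. Then $f$ is smooth and $f(-u)=\overline{f(u)}$. By \cite{chi}, section 3, the spectral spherical density is recovered from $V$ by multiplying its harmonics by numbers of polynomial growth. So for small $\epsilon$, $V=1+\epsilon f$ comes from a positive density. Rotating $(u_1,u_2)$ shows $\int V^k\,\dd\sigma=1$ for all $k\in\Ints_+$. By \eqref{e:fubini} below, each $|X_t|$ has the same law as for $V=1$.
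\end{enumerate}
\end{remark}

\subsection{Proof of Theorem \ref{t:inv}}
1) $\Leftrightarrow$ 2). Let $\beta$ be a standard Brownian motion in $\Reals^d$ from $0$, independent of $X$. Let $0=t_0<t_1<\dots<t_m$ and $s_1>\dots>s_m>s_{m+1}=0$. Then
\[
\sum_k\ip{\beta_{s_k}-\beta_{s_{k+1}}}{X_{t_k}}=\sum_k\ip{\beta_{s_k}}{X_{t_k}-X_{t_{k-1}}}.
\]
Evaluate the characteristic function at 1, conditioning on $X$ on the left and on $\beta$ on the right. This gives
\begin{equation}\label{e:fubini}
\mean\exp\Big\{-\frac12\sum_k(s_k-s_{k+1})|X_{t_k}|^2\Big\}
=\mean\exp\Big\{-\sum_k(t_k-t_{k-1})\Phi_V(\beta_{s_k})\Big\}.
\end{equation}
The left sides characterize the law of $|X|$. Since $\alpha<2$, the right side is an entire function of the increments $t_k-t_{k-1}$. So 1) holds if and only if the moments $\mean\prod_k\Phi_V(\beta_{s_k})$, with repeated times allowed, are unchanged when $V$ is replaced by $W$. By continuity, distinct times suffice.

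Now take $0<s_0<\dots<s_m$ and put $Z_k=\beta_{s_k}/\sqrt{s_k}$. The $Z_k$ form a Markov chain of standard normal vectors, with successive correlations $r_k=\sqrt{s_{k-1}/s_k}$. By the homogeneity of $\Phi_V$, 1) is equivalent to $N_V=N_W$ on $(0,1)^m$ for all $m\ge0$, where
\[
N_V(r_1,\dots,r_m)=\mean\prod_{k=0}^m\Phi_V(Z_k).
\]
Near each point of $(-1,1)^m$, the joint density of the chain is holomorphic in $r$ with a uniform Gaussian bound. So $N_V$ is real analytic on $(-1,1)^m$ and can be differentiated under the integral. By Mehler's formula and \eqref{e:hermite}, the coefficient of $r_1^{l_1}\cdots r_m^{l_m}$ in its Taylor series at $0$ is
\[
\int\Phi_V\Pi_{l_1}\Phi_V\cdots\Pi_{l_m}\Phi_V\,\dd\mathsf n=\sum_jA(l,j)\,c_V(j).
\]
Here the sum is over $j$ with all $l_k-j_k\in2\Ints_+$, and
\[
A(l,j)=\prod_{k=0}^m\int|z|^\alpha\varphi_{l_k,j_k}(|z|)\varphi_{l_{k+1},j_{k+1}}(|z|)\,\mathsf n(\dd z),
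\]
with $l_0=j_0=l_{m+1}=j_{m+1}=0$. The numbers $A(l,j)$ do not depend on $V$, and $A(l,l)>0$. The system is thus triangular and invertible, so $N_V=N_W$ if and only if $c_V=c_W$.

2) $\Rightarrow$ 3). A \emph{word} $A_V$ is a finite product of multipliers and copies of $M_V$. Let $A_W$ be the same product with $M_W$. Expanding the multipliers one at a time, 2) gives $\int A_V1\,\dd\sigma=\int A_W1\,\dd\sigma$. Since $M_V^*=RM_VR$ and $M_W^*=RM_WR$, the adjoint of a word is a word, the same one for $V$ and for $W$. Hence $\ip{A_V1}{A'_V1}=\ip{A_W1}{A'_W1}$ for any two words. So $A_V1\mapsto A_W1$ extends to a linear isometry $U$ on the closed span $H$ of the functions $A_V1$. Both $H$ and $H^\perp$ are invariant under all words. Setting $U=0$ on $H^\perp$ gives 3).

3) $\Rightarrow$ 2). From $\pi_0U=U\pi_0$ and $U1=1$,
\begin{equation}\label{e:mean}
\int Uf\,\dd\sigma=\int f\,\dd\sigma,\qquad f\in L^2.
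\end{equation}
Apply this to $f=A_V1$, for which $Uf=A_W1$.\qed

\section{Reduction to submetries}\label{s:sub}
In this section let $|X|\sim|Y|$, and fix $U$ as in Theorem \ref{t:inv}. Say that bounded functions $f$ and $\tilde f$ are \emph{paired} if $UM_f=M_{\tilde f}U$. As $U$ commutes with $R$, $\overline V$ is paired with $\overline W$. So the real and imaginary parts of $V$ are paired with those of $W$.

\begin{prop}\label{p:sub}
There are a compact metric space $Q$ and submetries $\rho,\trho:S\to Q$ such that real continuous $f$ and $\tilde f$ are paired if and only if $f=h\circ\rho$ and $\tilde f=h\circ\trho$ for some $h\in C(Q)$. In particular, $V=v\circ\rho$ and $W=v\circ\trho$ for a continuous $v$. Moreover, $\rho$ and $\trho$ have the same distribution under $\sigma$.
\end{prop}

Call $\rho$ and $\trho$ congruent if $\trho=\rho\circ O$ for an orthogonal $O$. In that case $X$ and $Y$ are congruent. The next result is the compatibility with the geodesic flow. For a single submetry, this property is known as equifocality \cite{kl}.

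\begin{prop}\label{p:flow}
Suppose $Q$ is not a point, and let $q\in Q$. There is $r>0$ for which the following holds. Let $\rho_1,\rho_2\in\{\rho,\trho\}$, and let $\gamma_1,\gamma_2:\Reals\to S$ be geodesics with $\rho_i(\gamma_i(0))=q$. Then $\rho_1\circ\gamma_1=\rho_2\circ\gamma_2$ on all of $\Reals$ under either of these conditions.
\begin{enumerate}
\item For some $t_0\in(0,r)$, the points $\rho_i(\gamma_i(t_0))$ coincide and lie at distance $t_0$ from $q$.
\item $q\in Q_0$, the vectors $\dot\gamma_i(0)$ are horizontal, and $\dd\rho_1(\dot\gamma_1(0))=\dd\rho_2(\dot\gamma_2(0))$.
\end{enumerate}
\end{prop}

\begin{prop}\label{p:full}
If $\dim Q=0$ or $\dim Q=d-1$, then $X$ and $Y$ are congruent.
\end{prop}

\subsection{Proof of Proposition \ref{p:sub}}
For nonempty open $D\subset S$, let $D_r=\{x:\delta(x,D)<r\}$. The lemma below adapts a classical argument on spherical means (see \cite{helgason}, chapter I). Using such a result to recover distance functions is an idea of the boundary control method \cite{belishev}.

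\begin{lemma}\label{l:support}
Let $0<r<\pi$ and $f\in L^2$. Then $f=0$ a.e.\ on $D_r$ if and only if $K_\psi f=0$ on $D$ for every $\psi\in C^\infty(\Reals)$ that vanishes on $(-\infty,\cos r]$.
\end{lemma}
\begin{proof}
Necessity is clear. Suppose $f$ satisfies the condition. If $\psi$ is as in the lemma, so are $t\psi(t)$ and $\psi_1(t)=\int_{-\infty}^t\psi$. The spherical gradient of $K_{\psi_1}f$ vanishes on $D$, that is,
\[
\int\psi(\ip xy)\,(y-\ip xyx)\,f(y)\,\sigma(\dd y)=0,\qquad x\in D.
\]
The term with $\ip xyx$ contributes zero. So each $y_if(y)$ satisfies the condition as well, and by induction so does every polynomial multiple of $f$. Hence $\psi(\ip x\cdot)f=0$ a.e.\ for each $x\in D$. Take $\psi>0$ on $(\cos r,\infty)$.
\end{proof}

The paired real continuous functions form a closed algebra of functions on the disjoint union of two copies of $S$, and it contains the constants. Identify the points that it does not separate. The quotient $Q$ is compact and metrizable. Let $\rho$ and $\trho$ be the quotient map on the two copies. The description of the paired functions is then the Stone--Weierstrass theorem. Since $U(h\circ\rho)=h\circ\trho$, \eqref{e:mean} shows that $\rho$ and $\trho$ have the same distribution. So they have the same image, which is $Q$.

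It remains to define the metric. Let $G\subset Q$ be nonempty and open, $D=\rho^{-1}(G)$, and $\tilde D=\trho^{-1}(G)$. By monotone approximation, $1_D$ and $1_{\tilde D}$ are paired. If $f=0$ on $D_r$, then for $\psi$ as in Lemma \ref{l:support},
\[
1_{\tilde D}K_\psi Uf=U(1_DK_\psi f)=0,
\]
so $Uf=0$ on $\tilde D_r$. In the same way, $f=0$ on $\tilde D_r$ implies $U^*f=0$ on $D_r$. Together these say that $1_{D_r}$ and $1_{\tilde D_r}$ are paired. Integrating over $r\in(0,\pi)$, $\delta(\cdot,D)$ and $\delta(\cdot,\tilde D)$ are paired.

Let $G$ shrink to a point $q$. By uniform convergence, $\delta(\cdot,\rho^{-1}(q))$ and $\delta(\cdot,\trho^{-1}(q))$ are paired. So in either copy of $S$, the distance from a point over $p$ to the fiber over $q$ is one number $\delta_Q(p,q)$. It is the Hausdorff distance between the two fibers, hence a metric. By compactness it induces the topology of $Q$, and by definition it makes $\rho$ and $\trho$ submetries.\qed

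\subsection{Proof of Proposition \ref{p:flow}}
Let $\nu=(d-2)/2$ and $\Lambda=\sum(j+\nu)\pi_j$, so that $\Lambda^2=\nu^2-\Delta$. The following is a version of Egorov's theorem (cf.\ \cite{zworski}) with a Lipschitz phase.

\begin{lemma}\label{l:egorov}
Let $f$ be real and Lipschitz on $S$ with $|\nabla f|=1$ a.e. Fix $t\in\Reals$, and put
\[
\Psi_t(x)=x\cos t+\nabla f(x)\sin t,\qquad E_\tau=e^{-\iu t\Lambda}M_{\exp(\iu\tau f)}.
\]
Then for $g\in C(S)$, $E_\tau^*M_gE_\tau\to M_{g\circ\Psi_t}$ strongly as $\tau\to\infty$.
\end{lemma}
\begin{proof}
As $E_\tau$ is unitary and the polynomials are dense in $C(S)$, it suffices to take $g=x_i$. Split $M_{x_i}=a^++a^-$ into the bounded parts that raise and lower the degree, and let $\xi=\iu(a^+-a^-)$. Then
\begin{equation}\label{e:conj}
e^{\iu t\Lambda}M_{x_i}e^{-\iu t\Lambda}=M_{x_i}\cos t+\xi\sin t .
\end{equation}
The commutator $[\Lambda^2,M_{x_i}]$ equals both $M_{x_i}-2\iu\xi\Lambda$ and $(d-1)M_{x_i}-2\nabla_i$, where $\nabla_i$ is the $i$th component of the spherical gradient. Hence, on the Sobolev space $H^1$,
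\begin{equation}\label{e:xi}
\xi\Lambda=-\iu\nabla_i+\iu\nu M_{x_i}.
\end{equation}

Let $\phi\in C^\infty(S)$ and $w=e^{\iu\tau f}\phi$. We claim that $\|(\Lambda-\tau)w\|=o(\tau)$. Let $\eta\in H^1$ with $\|(\Lambda+\tau)\eta\|=1$, so that $\|\nabla\eta\|\le1$ and $\tau\|\eta\|\le1$. Then
\[
\ip{(\Lambda-\tau)w}{(\Lambda+\tau)\eta}=\ip{\nabla w}{\nabla\eta}+(\nu^2-\tau^2)\ip w\eta.
\]
Choose a smooth tangent field $Z$ with $\|Z-\phi\nabla f\|<\epsilon$. Replacing $\nabla w$ by $\iu\tau e^{\iu\tau f}Z$ changes the first term by at most $\epsilon\tau+O(1)$. Integration by parts then turns that term into
\[
\tau^2\ip{e^{\iu\tau f}Z\cdot\nabla f}\eta+O(1).
\]
Since $\|Z\cdot\nabla f-\phi\|<\epsilon$, the whole expression has modulus at most $2\epsilon\tau+O(1)$, uniformly in $\eta$. As $\Lambda+\tau$ maps $H^1$ onto $L^2$, the claim follows.

By the claim and \eqref{e:xi}, $\xi w=\tau^{-1}\xi\Lambda w+o(1)=(\nabla_if)w+o(1)$ in $L^2$. Together with \eqref{e:conj}, this proves the lemma.
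\end{proof}

Let $f=\delta(\cdot,\rho^{-1}(q))$ and $\tilde f=\delta(\cdot,\trho^{-1}(q))$. Any point $x$ of a fiber lies on the boundary of a ball that misses the fiber: center the ball at a point of another fiber nearest to $x$. So fibers have no density points and are null. Hence $|\nabla f|=|\nabla\tilde f|=1$ a.e. By (S1), choose $r$ so that both functions are $C^1$ where their values lie in $(0,r)$. Define $\Psi_t$ and $\tilde\Psi_t$ from $f$ and $\tilde f$.

The functions $e^{\pm\iu\tau f}$ and $e^{\pm\iu\tau\tilde f}$ are paired, and $U$ commutes with $e^{\pm\iu t\Lambda}$. By Lemma \ref{l:egorov}, for real $h\in C(Q)$ and $\chi\in C_c(0,r)$, the functions
\[
\chi(f)\cdot(h\circ\rho\circ\Psi_t)\quad\text{and}\quad\chi(\tilde f)\cdot(h\circ\trho\circ\tilde\Psi_t)
\]
are paired. They are continuous, so they come from a single function on $Q$. Under condition 1), $\gamma_i$ on $[0,t_0]$ is a shortest path from the fiber over $q$. So the corresponding map $\Psi_t$ or $\tilde\Psi_t$ takes $\gamma_i(t_0)$ to $\gamma_i(t_0+t)$. Taking $\chi(t_0)=1$ gives $h(\rho_1(\gamma_1(t_0+t)))=h(\rho_2(\gamma_2(t_0+t)))$ for all $h$ and $t$, as required.

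Under condition 2), the fibers over $q$ are compact $C^{1,1}$ submanifolds. So $p=\rho_1(\gamma_1(t_0))$ is at distance $t_0$ from $q$ for small $t_0>0$. As $\rho_2$ is a submetry, some geodesic $\gamma$ has $\gamma(0)=\gamma_2(0)$ and $\rho_2(\gamma(t_0))=p$. By the first part, $\rho_2\circ\gamma=\rho_1\circ\gamma_1$. Then $\dot\gamma(0)$ is a unit vector with the same image under $\dd\rho_2$ as the horizontal unit vector $\dot\gamma_2(0)$. Hence $\gamma=\gamma_2$.\qed

\subsection{Proof of Proposition \ref{p:full}}
If $Q$ is a point, then $V$ and $W$ are the same constant. Let $\dim Q=d-1$ and $q\in Q_0$. By (S2), $\rho$ and $\trho$ are injective near each point over $q$, so there are finitely many such points. A submetry that is injective on $B(x,3r)$ is an isometry on $B(x,r)$. So for small $r$, $\rho^{-1}(B(q,r))$ is a disjoint union of balls $B_1,\dots,B_N$, each mapped isometrically onto $B(q,r)$. Let $D$ be one such ball for $\trho$. An isometry between balls of $S$ extends to an orthogonal map. So there are distinct orthogonal $O_i$ with $O_iD=B_i$ and $\rho\circ O_i=\trho$ on $D$.

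By Proposition \ref{p:sub}, the operator $\phi\mapsto1_DU(\phi\circ O_i^{-1})$ on $L^2(D)$ commutes with multiplication by every function in $C_c(D)$. It is therefore multiplication by a bounded function $a_i$. Since $1_{\cup B_i}$ is paired with the indicator of a set containing $D$,
\begin{equation}\label{e:local}
Uf=\sum_ia_i\,(f\circ O_i)\quad\text{on }D,\qquad f\in L^2.
\end{equation}
Now $U$ is bounded and commutes with the $\pi_j$, so it preserves $C^\infty(S)$ and commutes with $\Delta$. Thus $a_i$ is smooth and $\Delta(a_i\phi)=a_i\Delta\phi$ for all $\phi\in C_c^\infty(D)$. This forces $\nabla a_i=0$, so $a_i$ is constant.

For $f\in\mathcal H_j$, both sides of \eqref{e:local} are then real analytic, so they agree on all of $S$. By density the same holds for all $f$. From $U1=1$, some $a_i$ is nonzero. From $UM_V=M_WU$,
\[
\sum_ia_i\,[V(O_ix)-W(x)]\,f(O_ix)=0,\qquad f\in C(S),\ x\in S.
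\]
The points $O_ix$ are distinct for a dense set of $x$. So $W=V\circ O_i$ whenever $a_i\ne0$.\qed

\section{Identification when $d\le4$}\label{s:low}
No condition on the spectral spherical measures is imposed in this section.

\begin{theorem}\label{t:main}
Let $X$ and $Y$ be strictly $\alpha$-stable L\'evy processes in $\Reals^d$, $0<\alpha<2$, given by $V$ and $W$ as in \eqref{e:exp}.
\begin{enumerate}
\item If $d=2$ or $3$, then $|X|\sim|Y|$ if and only if $X$ and $Y$ are congruent.
\item If $d=4$, then $|X|\sim|Y|$ if and only if either $X$ and $Y$ are congruent, or
\begin{equation}\label{e:twin}
V(u)=\psi\big(T_k(\ip pu)\big),\qquad W(u)=\psi\big(-T_k(\ip{\tilde p}u)\big)
\end{equation}
for some even $k\ge4$, some $p,\tilde p\in\sph3$, and some continuous $\psi$ on $[-1,1]$.
\end{enumerate}
\end{theorem}

\begin{cor}\label{c:two}
Let $d=4$. If $X$ is not symmetric, or if $V$ is not a function of $\ip p\cdot$ for any $p$, then $X$ is determined by its norm. In all cases, at most two congruence classes share the law of $|X|$.
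\end{cor}

The theorem rests on two lemmas about the submetries of Section \ref{s:sub}.

\begin{lemma}\label{l:one}
Let $d=3$ or $4$ and $\dim Q=1$. Then $Q=[0,\pi/k]$ for an integer $k\ge1$, and each of $\cos k\rho$ and $\cos k\trho$ has one of the following forms.
\begin{enumerate}[label=\rm(\alph*)]
\item $\pm T_k(\ip p\cdot)$ with $p\in S$.
\item $\pm T_{k/2}(u_1^2+u_2^2-u_3^2-u_4^2)$ in some orthonormal coordinates, with $d=4$ and $k$ even.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:two}
Let $d=4$ and $\dim Q=2$. Then $\rho$ and $\trho$ are congruent.
\end{lemma}

The proof of Lemma \ref{l:two} shows along the way that $\rho$ is invariant under a one-parameter group of rotations. The prototype of that step, for smooth foliations, is due to Gromoll and Grove \cite{gg}.

\subsection{Proof of Theorem \ref{t:main} and Corollary \ref{c:two}}
Congruent processes clearly have $|X|\sim|Y|$. So do those in \eqref{e:twin}, by Proposition \ref{p:twin} below.

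Conversely, let $|X|\sim|Y|$. By Proposition \ref{p:full} and Lemma \ref{l:two}, only the case of Lemma \ref{l:one} remains. Put $h=\cos k\rho$ and $\tilde h=\cos k\trho$. By Proposition \ref{p:sub}, they have the same distribution, and $V=\psi(h)$, $W=\psi(\tilde h)$ for one continuous $\psi$.

Both $\ip p\cdot$ on $\sph2$ and $u_1^2+u_2^2-u_3^2-u_4^2$ on $\sph3$ are uniformly distributed on $[-1,1]$. For even $l\ge2$,
\begin{equation}\label{e:cheb}
\frac12\int_{-1}^1T_l(t)\,\dd t=\frac1{1-l^2}\ne0,\qquad
\int_{\sph3}T_l(\ip pu)\,\sigma(\dd u)=\begin{cases}-1/2,&l=2,\\0,&l\ge4.\end{cases}
\end{equation}
On $\sph3$, the mean of $T_4(h)$ is therefore zero in form (a) and nonzero in form (b). So $h$ and $\tilde h$ have the same form, and only their signs need to be compared. If the Chebyshev polynomial has odd degree, an orthogonal map changes the sign. If it has even degree, then \eqref{e:cheb} and $\int h\,\dd\sigma=\int\tilde h\,\dd\sigma$ force the signs to agree, except in form (a) on $\sph3$ with $k\ge4$. Equal signs give congruence, and opposite signs in the excepted case give \eqref{e:twin}. This proves the theorem.

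In \eqref{e:twin}, $V$ is even, so $X$ is symmetric. This gives the first claim of the corollary. For the second, assume that $V$ is as in \eqref{e:twin} and is not constant. Then $\pm p$ is unique, because the rotations about two different axes generate a transitive group. Write $V=F(\delta(p,\cdot))$, where $F$ is even and $2\pi$-periodic with least period $\tau$. Any $k$ in \eqref{e:twin} has $2\pi/k\in\tau\Ints$, and the corresponding function for $W$ is $F(\cdot+\pi/k)$. This is either $F$ or $F(\cdot+\tau/2)$.\qed

\subsection{Proof of Lemma \ref{l:one}}
If $Q$ were a circle, $\rho$ would lift to an open map from $S$ to $\Reals$, contrary to compactness. So $Q=[0,a]$ with $0<a\le\pi$. It suffices to consider $\rho$. Let $A=\rho^{-1}(0)$, $C=\rho^{-1}(a)$ and $L=A\cup C$, so that
\[
\rho=\delta(\cdot,A)=a-\delta(\cdot,C).
\]
If $a=\pi$, then $A$ and $C$ are antipodal points and (a) holds with $k=1$. Assume $a<\pi$.

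Call a geodesic segment of length $a$ between $A$ and $C$ a \emph{rung}. Shortest paths from any point to $A$ and to $C$ join to form a rung. A point outside $L$ lies on only one rung, since a shortest path has no corner. At such a point $\rho$ is differentiable with gradient along the rung, as it is squeezed between two smooth functions given by the distances to the ends. For $x\in L$, let $N_x\subset x^\perp$ be the closed cone of nonnegative multiples of the directions in which rungs leave $x$.

\medskip\noindent\emph{Step 1. $N_x$ is convex and contains a line.} By symmetry let $x\in A$. For a unit vector $v\in N_x$ and $z\in A$, the inequality $\delta(z,x\cos a+v\sin a)\ge a$ gives $\ip zv\le(1-\ip zx)\cot a$. So if a unit vector $v$ is a nonnegative combination of elements of $N_x$, then $\ip zv\le M(1-\ip zx)$ for a constant $M$ and all $z\in A$. For small $t>0$, it follows that $\ip z{x\cos t+v\sin t}\le\cos t$. Thus $x$ is a point of $A$ nearest to $x\cos t+v\sin t$, and $v\in N_x$. This proves convexity.

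Given a unit vector $e\perp x$, let $y_t=x\cos t+e\sin t$, and let $c_t\in C$ be nearest to $y_t$. Then $\delta(y_t,c_t)\le a\le\delta(x,c_t)$, so $\ip{y_t-x}{c_t}\ge0$. A limit point of $c_t$ as $t\downarrow0$ has the form $x\cos a+v\sin a$ with a unit vector $v\in N_x$, and $\ip ev\ge0$. So no open half-space contains $N_x\setminus\{0\}$. A closed convex cone with this property contains a line.

\medskip\noindent\emph{Step 2. Rungs extend to great circles.} By Proposition \ref{p:flow} with $q=0$, all geodesics $\gamma$ that run along a rung from $A$ to $C$ during $[0,a]$ have the same profile $P=\rho\circ\gamma$. A line in $N_x$ with $x\in A$ gives $P(-t)=P(t)$. One with $x\in C$ gives $P(2a-t)=P(t)$. Hence $P(t)$ is the distance from $t$ to $2a\Ints$. Since $P$ has period $2\pi$, $k=\pi/a$ is an integer.

So the great circle through a rung consists of $2k$ rungs. Call it a \emph{horizontal circle}. Along it, $h=\cos k\rho$ equals $h(x)\cos kt$, where $t$ is arc length from any of its points $x\in L$, and $h(x)=\pm1$. In particular $N_x=-N_x$, so $N_x$ is a linear space. Call $x$ a \emph{pole} if $\dim N_x\ge2$. Two different horizontal circles can meet only at poles.

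If $N_p=p^\perp$ for some $p$, then (a) holds. This is always the case for $d=3$, because any two great circles of $\sph2$ meet.

\medskip\noindent\emph{Step 3. The remaining case.} Let $d=4$, and suppose every pole $x$ has $\dim N_x=2$. The horizontal circles through $x$ fill a great 2-sphere $\Sigma_x$, and
\[
L\cap\Sigma_x=\{y\in\Sigma_x:\delta(x,y)\in a\Ints\}.
\]
The only great circle that this set can contain is the equator $E_x=\Sigma_x\cap x^\perp$.

Every horizontal circle $\gamma$ contains a pole. Indeed, the rotations that fix $\gamma$ pointwise have a small circular orbit disjoint from $L$. At a point $y$ where $\rho$ is largest on that orbit, the rung is orthogonal to the orbit. It is therefore tangent to the great 2-sphere through $\gamma$ and $y$. So the horizontal circle through $y$ lies in that sphere and meets $\gamma$.

It follows that the spheres $\Sigma_x$ cover $\sph3$, so there are infinitely many poles. For any two poles $x$ and $x'$, the set $\Sigma_x\cap\Sigma_{x'}$ contains a great circle. If that circle lies in $L$, then $E_x=E_{x'}\subset L$. If it has a point outside $L$, then the unique horizontal circle through that point contains both $x$ and $x'$. Thus
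\begin{equation}\label{e:alt}
E_x=E_{x'}\subset L,\qquad\text{or}\qquad x'\in\Sigma_x,\ \ x\in\Sigma_{x'}\ \text{ and }\ \delta(x,x')\in a\Ints.
\end{equation}

Choose poles $x_1,x_2$ with $0<\delta(x_1,x_2)<a$. By \eqref{e:alt} they have a common equator $E\subset L$, and they lie on the great circle $E^\perp$ orthogonal to it. Let $x$ be any pole. If $E_x=E$, then $x\in E^\perp$. Otherwise \eqref{e:alt} gives $x\in\Sigma_{x_1}\cap\Sigma_{x_2}=E$ and $x_1,x_2\in\Sigma_x$, so $E^\perp\subset\Sigma_x$. In both cases, each horizontal circle through $x$ meets $E$ and $E^\perp$.

Every horizontal circle therefore has the form $e\cos t+e'\sin t$ with $e\in E$ and $e'\in E^\perp$. As $E\subset L$ is connected, $h$ is a constant $\pm1$ on $E$, and $h=\pm\cos kt$ along all these circles with that sign. Taking $t=\pi$ shows that $k$ is even. In coordinates adapted to $E$ and $E^\perp$, $\cos2t=u_1^2+u_2^2-u_3^2-u_4^2$. This is (b).\qed

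\subsection{Proof of Lemma \ref{l:two}}
Let $e_0,\dots,e_3$ be the standard basis of $\Reals^4$ and $\Sigma=\sph3\cap e_3^\perp$. Fix $q\in Q_0$ and an orthonormal basis of the tangent space at $q$. A component of $\rho^{-1}(q)$ is a closed $C^{1,1}$ curve $x(s)$, $s\in\Reals$, of unit speed. Let $g(s)$ be the orthogonal matrix whose columns are $x(s)$, the horizontal lifts of the basis at $x(s)$, and $\dot x(s)$. By (S2), $g$ is Lipschitz. Define $\tilde g$ from $\trho$ in the same way.

By Proposition \ref{p:flow}, there is one continuous map $\kappa:\Sigma\to Q$ with
\begin{equation}\label{e:kappa}
\rho(g(s)z)=\kappa(z)=\trho(\tilde g(s)z),\qquad z\in\Sigma,\ s\in\Reals.
\end{equation}
Every $y\in\sph3$ has the form $g(s)z$: choose $s$ to maximize $\ip y{x(s)}$. So $\kappa$ and $g$ determine $\rho$, and likewise for $\trho$. Put $\Sigma_0=\kappa^{-1}(Q_0)$, an open set that contains $e_0$.

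For a.e.\ $s$, the matrix $\Omega(s)=g(s)^{-1}\dot g(s)$ exists, is skew-symmetric, and maps $e_0$ to $e_3$. Hence for $z\in\Sigma$,
\[
\Omega(s)z=b(s)Jz+\ell_s(z)e_3,\qquad Jz=z_1e_2-z_2e_1,
\]
where $\ell_s$ is a linear form with $\ell_s(e_0)=1$. The pair $(b(s),\ell_s)$ is bounded and determines $\Omega(s)$. If $z\in\Sigma_0$ and $\ell_s(z)\ne0$, then by \eqref{e:kappa} the vector $g(s)\Omega(s)z$ spans the kernel of $\dd\rho$ at $g(s)z$. Since $\rho$ is a Riemannian submersion there,
\begin{equation}\label{e:metric}
|\dd\kappa_z(Jz)|^2=|Jz|^2-\frac{\ip{Jz}{\Omega(s)z}^2}{|\Omega(s)z|^2}
=\frac{|Jz|^2}{1+|Jz|^2\,b(s)^2/\ell_s(z)^2}.
\end{equation}
On a fixed neighborhood of $e_0$ all the $\ell_s$ are positive. There, \eqref{e:metric} shows that $\kappa$ determines $|b(s)|/\ell_s(z)$ for $z\ne e_0$. Letting $z\to e_0$, $|b(s)|$ is a.e.\ a constant $b$, the same for $g$ and $\tilde g$.

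\medskip\noindent\emph{Case 1: $b>0$.} Then $\ell_s$ is also a.e.\ a fixed form $\ell$, the same for $g$ and $\tilde g$. Fix $z\ne e_0$ near $e_0$. The line $g(s)^{-1}\ker\dd\rho_{g(s)z}$ is continuous in $s$. For a.e.\ $s$ it is one of the two lines spanned by $\pm bJz+\ell(z)e_3$. So $b(s)$ has a constant sign. Reversing the direction of $x(s)$ changes this sign and leaves $\kappa$ and $\ell$ unchanged. We may thus assume that $g$ and $\tilde g$ have the same constant $\Omega$. Then $g(s)=O\tilde g(s)$ for a fixed orthogonal $O$, and $\trho=\rho\circ O$ by \eqref{e:kappa}.

\medskip\noindent\emph{Case 2: $b=0$.} Fix $s_0$ at which $g$ is differentiable and $b(s_0)=0$. The continuous map $(s,z)\mapsto g(s)z$ has an invertible differential at $(s_0,z)$ whenever $\ell_{s_0}(z)\ne0$. By a degree argument, the image of any neighborhood of such a point has nonempty interior, so it meets the dense set $\rho^{-1}(Q_0)$. Hence $\Sigma_0$ is dense in $\Sigma$.

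If $z\in\Sigma_0$ and $\ell_{s_0}(z)\ne0$, the kernel of $\dd\rho$ at $g(s_0)z$ is normal to $g(s_0)\Sigma$. So $\dd\kappa_z$ is an isometry. By continuity this holds for all $z\in\Sigma_0$. Consequently, for every $s$ and every $z\in\Sigma_0$, the kernel of $\dd\rho$ at $g(s)z$ is spanned by $g(s)e_3=\dot x(s)$.

Choose $\epsilon$ such that $\ip{x(s')}{\dot x(s)}>0$ for $0<s'-s<\epsilon$. For such pairs, $\dot x(s)$ and $\dot x(s')$ are not parallel. So a point $g(s)z$ with $z\in\Sigma_0$ cannot lie in $g(s')\Sigma$; that is, $\ip{g(s)z}{\dot x(s')}\ne0$. The set of these pairs is connected, so the sign depends only on $z$. The derivative of this inner product in $s'$ at $s'=s$ is $-\ell_s(z)$. Thus no two of the forms $\ell_s$ take strictly opposite signs at a point of the dense set $\Sigma_0$. As they all equal 1 at $e_0$, they coincide.

So $\Omega$ is constant, and it generates the rotations of a plane spanned by $e_3$ and some $a\in\Sigma$. Replace $\rho$ by $\rho\circ g(0)$ and $\trho$ by $\trho\circ\tilde g(0)$. Then both equal $\kappa$ on $\Sigma$. Moreover, $\rho$ is invariant under the rotations of the plane of $a$ and $e_3$, and $\trho$ under those of the plane of $\tilde a$ and $e_3$, for some $\tilde a\in\Sigma$. Since $\rho$ and $\trho$ have the same distribution, integration over the orbits gives
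\begin{equation}\label{e:mirror}
\int_\Sigma h(\kappa(z))\,|\ip za|\,\dd z=\int_\Sigma h(\kappa(z))\,|\ip z{\tilde a}|\,\dd z,\qquad h\in C(Q).
\end{equation}

Let $G$ be the group of isometries $O$ of $\Sigma$ with $\kappa\circ O=\kappa$. Since $\dd\kappa$ is an isometry on $\Sigma_0$, the set $\kappa^{-1}(q)$ is finite and $G$ acts freely on it. So $G$ is finite. If $z,z'\in\Sigma_0$ and $\kappa(z)=\kappa(z')$, there is an isometry $O$ of $\Sigma$ with $Oz=z'$ and $\dd\kappa_{z'}\circ O=\dd\kappa_z$. The tangent planes of $\Sigma$ at $z$ and $z'$ are horizontal, so $O\in G$ by Proposition \ref{p:flow}.

Thus every $G$-invariant function in $C_c(\Sigma_0)$ has the form $h\circ\kappa$. By \eqref{e:mirror},
\[
\sum_{O\in G}|\ip z{Oa}|=\sum_{O\in G}|\ip z{O\tilde a}|
\]
on $\Sigma_0$, and hence on $\Sigma$. Comparing the sets where the two sides are not differentiable, $\tilde a=\pm Oa$ for some $O\in G$. Extend $O$ by $Oe_3=e_3$. Then $\trho\circ O$ and $\rho$ agree on $\Sigma$ and are invariant under the same rotations, all of whose orbits meet $\Sigma$. So $\trho\circ O=\rho$.\qed

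\section{Identification when $\lambda$ has finite support}\label{s:finite}
The next result holds in all dimensions. It covers, for example, nondegenerate processes with independent coordinates. Nothing is assumed about the spectral spherical measure of the competing process $Y$.

\begin{theorem}\label{t:finite}
Let $X$ be a nondegenerate strictly $\alpha$-stable L\'evy process in $\Reals^d$, $d\ge2$, $0<\alpha<2$. If $\lambda$ has finite support, then $X$ is determined by its norm.
\end{theorem}
\begin{proof}
Write $\Re\Phi_V(z)=\sum_ic_i|\ip z{\theta_i}|^\alpha$, where $c_i>0$ and the $\theta_i$ are pairwise nonparallel and span $\Reals^d$. Let $|X|\sim|Y|$. As $V$ is not $C^2$, $Q$ is not a point. By Proposition \ref{p:full}, it suffices to show $\dim Q=d-1$.

Take a nonempty open $D\subset\rho^{-1}(Q_0)$ on which no $\ip x{\theta_i}$ vanishes. For $x\in D$, let $m_i(x)$ be the orthogonal projection of $\theta_i/\ip x{\theta_i}$ onto the horizontal space at $x$. After shrinking $D$, any two $m_i$ agree everywhere on $D$ or nowhere. Group the indices into classes $I$ with a common $m_I$, and put $\Phi_I(z)=\sum_{i\in I}c_i|\ip z{\theta_i}|^\alpha$. For a horizontal unit vector $v$ at $x$,
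\begin{equation}\label{e:profile}
\Re V(x\cos t+v\sin t)=\sum_I\Phi_I(x)\,\big|\cos t+\ip{m_I(x)}v\sin t\big|^\alpha .
\end{equation}

Choose $v$ so that the numbers $\ip{m_I(x)}v$ are distinct. Move $x$ within its fiber, keeping $v$ horizontal and $\dd\rho(v)$ fixed. By Proposition \ref{p:flow}, the left side of \eqref{e:profile} does not change. The functions $|\cos t+\mu\sin t|^\alpha$, $\mu\in\Reals$, are linearly independent, since they fail to be $C^2$ at different points. By continuity, each $\Phi_I$ is therefore locally constant along the fibers in $D$.

So the Euclidean gradient $w$ of $\Phi_I$ at $x\in D$ is a multiple of $x$ plus a horizontal vector. By the definition of the classes, $\ip w{\theta_i}/\ip x{\theta_i}$ is then the same for all $i\in I$. Since $w$ lies in the span $E_I$ of these $\theta_i$, it is a multiple of the projection of $x$ onto $E_I$. By homogeneity, $\Phi_I(z)=c|z|^\alpha$ on an open subset of $E_I$, with $c>0$. By analyticity, this holds on one of the chambers into which the hyperplanes $\theta_i^\perp$, $i\in I$, divide $E_I$.

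This is impossible if $\dim E_I\ge2$. For $\alpha=1$, $\Phi_I$ is linear on the chamber. For $\alpha\ne1$, its Hessian is unbounded near a nonzero point in the relative interior of a wall. So every class is a singleton, and each $\ip x{\theta_i}$ is locally constant along the fibers in $D$. As the $\theta_i$ span $\Reals^d$, these fibers have dimension zero. Hence $\dim Q=d-1$.
\end{proof}

\section{An example with quartic spectral spherical density}\label{s:example}
Let $d\ge4$, and write $z=(z_1,z',z'')\in\Reals\times\Reals^3\times\Reals^{d-4}$. Define the polynomial
\[
F_k(z)=\Re\,(z_1+\iu|z'|)^k .
\]
For $d=4$, its restriction to $S$ is $T_k(u_1)$.

\begin{prop}\label{p:twin}
Let $d\ge4$ and $k\ge3$. If $V=\psi(F_k)$ and $W=\psi(-F_k)$ on $S$ for a continuous $\psi$, then $|X|\sim|Y|$.
\end{prop}

\begin{cor}\label{c:twin}
For every $d\ge4$ and $\alpha\in(0,2)$, there are symmetric $\alpha$-stable processes $X$ and $Y$ in $\Reals^d$, with strictly positive polynomial spectral spherical densities of degree four, that are not congruent and have $|X|\sim|Y|$. For $d=4$, one such pair of densities is
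\[
P_\pm(u)=c\pm\big[(6+\alpha)(16u_1^4-12u_1^2+1)+(2-\alpha)(4u_1^2-1)\big],\qquad c>36+2\alpha .
\]
\end{cor}

\begin{proof}[Proof of Proposition \ref{p:twin}]
The proof uses the identity of Doob and McKean: the norm of a three-dimensional Brownian motion $\beta'$ is a linear Brownian motion conditioned to stay positive (see \cite{ko}). Let $0<s_1<\dots<s_m$, and let $p_s$ be the $N(0,s)$ density. By that identity, the joint density of the $|\beta'_{s_i}|$ on $(0,\infty)^m$ is
\[
\frac{2y_1y_m}{s_1}\,p_{s_1}(y_1)\prod_{i=2}^m\big[p_{s_i-s_{i-1}}(y_i-y_{i-1})-p_{s_i-s_{i-1}}(y_i+y_{i-1})\big].
\]
Summing over the signs of a linear Brownian motion $\eta$ gives the same expression. That is, for bounded $H$,
\begin{equation}\label{e:bessel}
\mean H(|\beta'_{s_1}|,\dots,|\beta'_{s_m}|)=s_1^{-1}\mean\big[\eta_{s_1}\eta_{s_m}H(|\eta_{s_1}|,\dots,|\eta_{s_m}|)\big].
\end{equation}

For complex $w$, put $\phi(w,z'')=r^\alpha\psi(r^{-k}\Re w^k)$, where $r^2=|w|^2+|z''|^2$. With $w=z_1+\iu|z'|$,
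\[
\Phi_V(z)=\phi(w,z''),\qquad\Phi_W(z)=\phi(e^{\iu\pi/k}w,z''),
\]
and both right sides are unchanged by conjugating $w$. Let $\zeta$ be a complex Brownian motion from $0$, independent of $\beta''$. For $t_i\ge0$, put $G(\zeta)=\exp\{-\sum_it_i\phi(\zeta_{s_i},\beta''_{s_i})\}$. By \eqref{e:bessel},
\[
\mean\exp\Big\{-\sum_it_i\Phi_V(\beta_{s_i})\Big\}=s_1^{-1}\mean\big[\Im\zeta_{s_1}\Im\zeta_{s_m}\,G(\zeta)\big].
\]
Now $2\Im\zeta_{s_1}\Im\zeta_{s_m}=\Re(\zeta_{s_1}\overline{\zeta_{s_m}})-\Re(\zeta_{s_1}\zeta_{s_m})$. Rotating $\zeta$ by $2\pi/k$ preserves its law and $G(\zeta)$, while it multiplies $\zeta_{s_1}\zeta_{s_m}$ by $e^{4\pi\iu/k}\ne1$. So the second term contributes nothing, and
\[
\mean\exp\Big\{-\sum_it_i\Phi_V(\beta_{s_i})\Big\}=(2s_1)^{-1}\mean\big[\Re(\zeta_{s_1}\overline{\zeta_{s_m}})\,G(\zeta)\big].
\]
The same formula holds for $W$ with $G(e^{\iu\pi/k}\zeta)$ in place of $G(\zeta)$. The law of $\zeta$ and the weight $\Re(\zeta_{s_1}\overline{\zeta_{s_m}})$ are invariant under all rotations, so the two expectations are equal. By \eqref{e:fubini}, $|X|\sim|Y|$.
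\end{proof}

\begin{proof}[Proof of Corollary \ref{c:twin}]
By \eqref{e:w}, $w_0$, $w_2$ and $w_4$ are nonzero. So for small $\epsilon>0$, the functions $V=1+\epsilon F_4$ and $W=1-\epsilon F_4$ come from the positive even densities
\[
w_0^{-1}\pm\epsilon\sum_{j=0,2,4}w_j^{-1}\pi_jF_4 .
\]
By Proposition \ref{p:twin}, $|X|\sim|Y|$. The set where $V$ is largest consists of a 2-sphere and the two isolated points $(\pm1,0,\dots,0)$. The set where $W$ is largest consists of the two 2-spheres $\{u_1=\pm1/\sqrt2,\ u''=0\}$. So $X$ and $Y$ are not congruent.

For $d=4$, the functions $H_2=4u_1^2-1$ and $H_4=16u_1^4-12u_1^2+1$ belong to $\mathcal H_2$ and $\mathcal H_4$. They satisfy $|H_2|\le3$, $|H_4|\le5$ and $H_4-H_2=2F_4$. Hence $P_\pm>0$. By \eqref{e:w}, $(6+\alpha)w_4=-(2-\alpha)w_2$, so $P_\pm$ gives the function $cw_0\mp2(2-\alpha)w_2F_4$ in \eqref{e:exp}. The preceding argument applies to this pair.
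\end{proof}

\end{document}
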